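# Variants of the Shortest Path Problem via Signed k-Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turner (2011) gave strongly polynomial algorithms for several path problems whose objectives depend on the sorted edge costs, assuming that every (s,t)-path is long enough for the objective to be defined. We give a shorter proof under the same assumptions. The sum of the k largest costs is both a maximum and a minimum of additive expressions. Whichever sign it carries in the objective, it can therefore be absorbed into the minimization over paths. On general digraphs, this solves the $(k_1,k_2)$-max, $(k_1,k_2)$-balanced and anti-trimmed-mean-balanced problems, as well as the trimmed-mean problem with non-negative costs. On acyclic digraphs with arbitrary costs, it also solves the trimmed-mean and anti-trimmed-mean problems and those with a fixed number of weight blocks. All of Turner's time bounds for these problems are matched or improved.

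**Keywords:** Shortest path problem, universal objective function, k-sum, strongly polynomial-time algorithm.

## 1 Introduction

Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ edges and costs $c:E\to\mathbb R$. Let $\mathcal P_{st}\neq\emptyset$ be the set of elementary paths from a source $s$ to a sink $t\ne s$. We discard nodes that cannot be reached from $s$, so that $n\le m+1$. For $u:E\to\mathbb R$ and a path or edge set $A$, we write $u(A)=\sum_{e\in A}u(e)$.

The *sum shortest path problem (sum SPP)* asks for a path $P\in\mathcal P_{st}$ minimizing $c(P)$. On acyclic digraphs it is solved in linear time by one pass in topological order. For non-negative costs, Dijkstra's algorithm solves it in $\mathcal O(D)$ time, where $D:=m+n\log n$ [4]. These are the only optimization results that we use without proof.

Let $l(P)$ be the number of edges of $P$, and let $u_{(1)}(P)\ge\dots\ge u_{(l(P))}(P)$ be the values of $u$ on these edges. The *universal* objective functions of Turner and Hamacher [13] are weighted sums of the sorted costs $c_{(i)}(P)$. The main result of Turner [12] is that the cases in the following table, which are defined in Section 4, are solvable in strongly polynomial time. As in [12], all $(s,t)$-paths are assumed to be long enough for the objective to be defined.

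| Objective | Digraph | Bound in [12] | Bound proved here |
|---|---|---|---|
| $(k_1,k_2)$-max, $(k_1,k_2)$-balanced | acyclic | $\mathcal O(n^2m^2\log n)$, Thm. 3 | $\mathcal O(nm^2)$ |
| $(k_1,k_2)$-max, $(k_1,k_2)$-balanced | general | $\mathcal O((n^4m+n^3m^2)\log n)$, Cor. 2 | $\mathcal O(nmD)$ |
| trimmed-mean, anti-trimmed-mean | acyclic | $\mathcal O(n^2m^3)$, Thm. 4 | $\mathcal O(nm^2)$ |
| trimmed-mean, $c\ge0$ | general | $\mathcal O(n^4m^2+n^3m^3)$, Cor. 3 | $\mathcal O(nmD)$ |
| anti-trimmed-mean-balanced | general | $\mathcal O(m^2D)$, Thm. 5 | $\mathcal O(m^2D)$ |
| $b+1$ weight blocks, $b$ fixed | acyclic | strongly polynomial, Sec. 4.3 | $\mathcal O(m^{b+1})$ |

Section 2 describes the original proof and the earlier ideas on which ours is built. Section 3 proves one theorem on signed k-sums, and Section 4 derives the whole table from it. Section 5 compares the two proofs.

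## 2 Sorted-Cost Objectives in Literature

Turner [12] guesses which edge has a given rank in an optimal path. After fixing a total order of the edges, she characterizes this guess by two equality constraints and solves the resulting resource constrained problems by dynamic programming. The three trimmed objectives each receive their own cost modification, justified by comparing edges according to rank. The extensions from acyclic to general digraphs use a second dynamic program and compare walks with paths for each objective.

The sum of the $k$ largest costs was minimized by threshold enumeration in Punnen and Aneja [11]. The underlying formula, which is the minimum in Lemma 1 below, also appears in Ogryczak and Tamir [9] and Bertsimas and Sim [1]. Puerto et al. [10] develop this reduction systematically and extend it to ordered median objectives. In location theory, Drezner and Nickel [3] write such objectives as differences of convex functions. Marín et al. [8] model the positive and negative k-sum terms differently in integer programs.

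Gorski and Ruzika [6] bound the $k$th-largest cost by counting the edges above a threshold. Gorski et al. [5] extend this to several k-max objectives, and Section 4.1 follows their idea. Drange et al. [2] study cuts in which either the $k$ cheapest or the $k$ most expensive edges are free. They use thresholds in the first case and, on planar graphs, dynamic programming in the second. Storing a counter in the nodes of an expanded graph is a standard device, implicit already in Joksch [7].

None of these ingredients is claimed as new. Our contribution is to combine them into one short proof of the results of [12], in which the rank of an edge never has to be fixed.

## 3 Shortest Path Problems with Signed k-Sums

For $u:E\to\mathbb R$ and $0\le k\le l(P)$, the *k-sum* of $u$ on $P$ is

$$S_k(u,P):=\sum_{i=1}^k u_{(i)}(P).$$

Let $z^+:=\max\{z,0\}$, and let $\operatorname{im}u$ be the set of the at most $m$ values of $u$. Operations on cost functions and inequalities between them are meant edge by edge.

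**Lemma 1.** *For every path $P\in\mathcal P_{st}$ and $0\le k\le l(P)$,*

$$S_k(u,P)=\max_{A\subseteq P,\ |A|=k}u(A)=\min_{x\in\operatorname{im}u}\Big(kx+\sum_{e\in P}(u(e)-x)^+\Big).\tag{1}$$

*Proof.* For all such $A$ and $x$,

$$u(A)=kx+\sum_{e\in A}(u(e)-x)\le kx+\sum_{e\in P}(u(e)-x)^+.$$

Both sides equal $S_k(u,P)$ if $A$ consists of $k$ edges of largest value and $x=u_{(k)}(P)$. For $k=0$, take $x=u_{(1)}(P)$. □

**Definition 1.** Let $w,u_1,\dots,u_p,v_1,\dots,v_q:E\to\mathbb R$. Let $k_1,\dots,k_p,h_1,\dots,h_q$ be non-negative integers, each at most $l(P)$ for all $P\in\mathcal P_{st}$. The *signed k-sum SPP* is to minimize

$$f(P)=w(P)+\sum_{i=1}^pS_{k_i}(u_i,P)-\sum_{j=1}^qS_{h_j}(v_j,P)\tag{2}$$

over $\mathcal P_{st}$. We put $N:=\prod_{j=1}^q(h_j+1)\le n^q$.

**Theorem 1.** *For fixed $p,q\ge0$, the signed k-sum SPP is solvable in $\mathcal O(Nm^{p+1})$ time on acyclic digraphs. It is solvable in $\mathcal O(Nm^pD)$ time on general digraphs if*

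$$v_1,\dots,v_q\ge0\quad\text{and}\quad v_1+\dots+v_q\le w.\tag{3}$$

*Proof.* Use the minimum in (1) for each added k-sum and the maximum for each subtracted one. With $w_x:=w+\sum_i(u_i-x_i)^+$, this gives

$$f(P)=\min_{x,\,A_1,\dots,A_q}\Big(\sum_{i}k_ix_i+w_x(P)-\sum_{j}v_j(A_j)\Big),\tag{4}$$

where $x_i\in\operatorname{im}u_i$, $A_j\subseteq P$ and $|A_j|=h_j$. The sets $A_j$ may overlap, and we say that the edges of $A_j$ carry *mark $j$*. It suffices to minimize the bracket jointly over $x$, $P$ and the marks. We try all of the at most $m^p$ vectors $x$, and find a cheapest marked path for each as follows.

Form a digraph $H$ with nodes $(a,r)$, where $a\in V$ and $r\in\prod_j\{0,\dots,h_j\}$ counts the marks used so far. For each edge $e=(a,a')$ of $G$ and each $\delta\in\{0,1\}^q$, join $(a,r)$ to $(a',r+\delta)$, whenever both nodes exist, at cost

$$w_x(e)-\sum_j\delta_jv_j(e).\tag{5}$$

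Then $H$ has $Nn$ nodes and at most $2^qNm$ edges. Its walks from $(s,0)$ to $(t,(h_1,\dots,h_q))$ are precisely the $(s,t)$-walks of $G$ in which, for each $j$, exactly $h_j$ steps carry mark $j$. A marked path has cost $w_x(P)-\sum_jv_j(A_j)$.

If $G$ is acyclic, then so is $H$, and all walks are paths. One sum SPP in $H$ thus yields a cheapest marked path in $\mathcal O(Nm)$ time.

If (3) holds, the costs (5) are non-negative because $w_x\ge w$. Dijkstra's algorithm then finds a cheapest marked walk in $\mathcal O(ND)$ time. Delete its cycles in $G$ to obtain a path $P\in\mathcal P_{st}$. Put each lost mark on an edge of $P$ that does not yet carry that mark, which is possible since $h_j\le l(P)$. The deletion removes non-negative costs, and each restored mark subtracts some $v_j(e)\ge0$. Hence the result is a cheapest marked path. □

Each cost computed here is a sum of polynomially many input values and their negatives, so the algorithm is strongly polynomial.

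## 4 The Variants as Signed k-Sum Problems

From now on, $k_1$ and $k_2$ are positive integers. Negating the costs reverses their order:

$$(-c)_{(i)}(P)=-c_{(l(P)-i+1)}(P).\tag{6}$$

In particular, the $k$ smallest costs of $P$ add up to $-S_k(-c,P)$.

### 4.1 Max and Balanced Objectives

**Definition 2.** Suppose that $k_1<k_2\le l(P)$ for all $P\in\mathcal P_{st}$ in case (a), and that $k_1+k_2\le l(P)$ for all $P\in\mathcal P_{st}$ in case (b).

(a) The *$(k_1,k_2)$-max SPP* minimizes $c_{(k_1)}(P)+c_{(k_2)}(P)$.

(b) The *$(k_1,k_2)$-balanced SPP* minimizes $c_{(k_1)}(P)-c_{(l(P)-k_2+1)}(P)$.

**Theorem 2.** *Let $k=\min\{k_1,k_2\}$. Both problems are solvable in $\mathcal O(km^2)$ time on acyclic digraphs and in $\mathcal O(kmD)$ time on general digraphs.*

*Proof.* By (6), both objectives have the form $u_{(k_1)}(P)+u'_{(k_2)}(P)$ with $u=c$ and $u'=\pm c$. We treat arbitrary $u$ and $u'$, so by symmetry we may assume $k=k_1$.

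Say that $P$ *attains* $(x,y)\in\operatorname{im}u\times\operatorname{im}u'$ if $u_{(k_1)}(P)\le x$ and $u'_{(k_2)}(P)\le y$. The objective value of $P$ is the least $x+y$ among the pairs it attains. We therefore seek an attainable pair of least sum, together with a path attaining it.

Let $d$ and $d'$ be the indicator functions of $\{e:u(e)>x\}$ and $\{e:u'(e)>y\}$. Then $P$ attains $(x,y)$ if and only if $d(P)<k_1$ and $d'(P)<k_2$. This is equivalent to

$$(d'+k_2d)(P)-S_{k_1-1}(k_2d,P)<k_2,\tag{7}$$

since the left side equals $d'(P)+k_2\,(d(P)-k_1+1)^+$. That side has the form (2) with $p=0$, $q=1$ and $N=k_1$, and it satisfies (3). So Theorem 1 tests a pair, and finds an attaining path if there is one, in $\mathcal O(km)$ time on acyclic digraphs and $\mathcal O(kD)$ time in general.

The usual staircase search needs at most $2m$ tests. Start with the sorted lists $X=\operatorname{im}u$ and $Y=\operatorname{im}u'$. While both are non-empty, test $(x,y)=(\min X,\max Y)$.

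- If the pair is attainable, record it and delete $y$ from $Y$. No remaining pair with this $y$ has a smaller sum.
- Otherwise delete $x$ from $X$. No remaining pair with this $x$ is attainable.

The best recorded pair is therefore optimal. □

The $k$-balanced problems of [12] are the cases of (b) with $k_1=1$ or $k_2=1$.

### 4.2 Trimmed Objectives

**Definition 3.** Suppose that $k_1+k_2\le l(P)$ for all $P\in\mathcal P_{st}$.

(a) The *$(k_1,k_2)$-trimmed-mean SPP* minimizes the sum of the costs that remain when the $k_1$ largest and the $k_2$ smallest are dropped.

(b) The *$(k_1,k_2)$-anti-trimmed-mean SPP* minimizes the sum of the $k_1$ largest costs plus the sum of the $k_2$ smallest.

(c) The *$(k_1,k_2)$-anti-trimmed-mean-balanced SPP* minimizes the sum of the $k_1$ largest costs minus the sum of the $k_2$ smallest.

**Theorem 3.** *On acyclic digraphs, problem (a) is solvable in $\mathcal O(k_1m^2)$ time and problem (b) in $\mathcal O(k_2m^2)$ time. On general digraphs, problem (a) is solvable in $\mathcal O(k_1mD)$ time if $c\ge0$, and problem (c) is solvable in $\mathcal O(m^2D)$ time for arbitrary costs.*

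*Proof.* By (6), the three objectives have the form (2):

$$\begin{aligned}
&\text{(a)}\quad c(P)+S_{k_2}(-c,P)-S_{k_1}(c,P), &&p=q=1,\ N=k_1+1,\\
&\text{(b)}\quad S_{k_1}(c,P)-S_{k_2}(-c,P), &&p=q=1,\ N=k_2+1,\\
&\text{(c)}\quad S_{k_1}(c,P)+S_{k_2}(-c,P), &&p=2,\ q=0,\ N=1.
\end{aligned}\tag{8}$$

In (a) we have $w=v_1=c$, so (3) holds if $c\ge0$. In (c) we have $w=0$ and $q=0$, so (3) always holds. Now apply Theorem 1. □

### 4.3 Scaled Weights and Weights in Blocks

Turner also allows non-negative factors on the two terms in Definition 2 and in Definition 3 (b) and (c), and on the whole objective in Definition 3 (a). For $\alpha\ge0$ we have $\alpha u_{(k)}(P)=(\alpha u)_{(k)}(P)$ and $\alpha S_k(u,P)=S_k(\alpha u,P)$. The factors can thus be moved into the cost functions, and the proofs of Theorems 2 and 3 apply unchanged.

**Definition 4.** Let $\alpha_0,\dots,\alpha_b\in\mathbb R$, and let $1=k_0<k_1<\dots<k_b$ be integers with $k_b\le l(P)$ for all $P\in\mathcal P_{st}$. Put $\lambda_i=\alpha_j$ for $k_j\le i<k_{j+1}$, where $k_{b+1}=\infty$. The *SPPs with $b+1$ weight blocks* minimize

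$$\sum_{i=1}^{l(P)}\lambda_i\,c_{(i)}(P)\qquad\text{or}\qquad\sum_{i=1}^{l(P)}\lambda_i\,c_{(l(P)-i+1)}(P).\tag{9}$$

**Theorem 4.** *For fixed $b$, both problems are solvable in $\mathcal O(m^{b+1})$ time on acyclic digraphs.*

*Proof.* By (6), the second objective is the first with $c$ and all $\alpha_j$ negated. The first telescopes to

$$\alpha_b\,c(P)+\sum_{j=1}^b(\alpha_{j-1}-\alpha_j)\,S_{k_j-1}(c,P).\tag{10}$$

Moving the factors $|\alpha_{j-1}-\alpha_j|$ into the cost functions gives the form (2) with $p+q\le b$. Theorem 1 applies, and $Nm^{p+1}\le n^qm^{p+1}=\mathcal O(m^{b+1})$. □

Since $k_1,k_2<n$, Theorems 2–4 establish every row of the table in Section 1.

## 5 Conclusion

All the variants above reduce to ordinary sum SPPs through the single identity (4). Like the dynamic programs of [12], the graph $H$ uses counters. Here they count freely chosen marks, and the minimization itself puts the marks on the right edges.

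This removes three parts of the original proof:

- The tie-breaking order and the characterization of ranks by equality constraints [12, Theorem 1] are not needed.
- The three cost modifications and their case analyses [12, Lemma 2 and Theorem 5] are replaced by the identities (8).
- The separate comparisons of walks with paths [12, Lemma 1 and Corollaries 2 and 3] are replaced by one deletion of cycles of non-negative cost. No sorted-cost objective is ever evaluated on a walk.
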